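# On Tuning Mixture Biasing Distributions in Gaussian Noise: Spurious Minima and a Half-Nat Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Bucklew and Radeke bias $d$-dimensional Gaussian noise by a shift of adjustable length in a uniformly random direction, and suggest tuning the length from the estimator variance. We ask whether this search can stop at a local minimum that is not global. For the uniform direction it cannot, whatever the error set. We characterize all nonconstant direction laws with this property. Among finitely supported laws that span the space, the least entropy at which it can hold is $d/2+O(\log d)$ nats. If the entropy $H$ is below $d/2$, some error set has a local minimum that is worse than the optimum by a factor of nearly $e^{d/2-H}$ or more. We also extend the spherical family to hyperellipsoids, in such a way that tuning the whole shape is a convex problem.

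***Index Terms*—**Convexity, entropy, Gaussian noise, importance sampling, mixture distributions.

## I. INTRODUCTION

The error probability of a reliable receiver is usually too small to estimate by direct simulation. Importance sampling draws the noise from a biased distribution and corrects each observed error by a weight. Large deviation theory suggests a family of biased distributions, and its parameters are then adjusted by trial.

For Gaussian noise, Sadowsky and Bucklew [15] proposed a finite mixture of mean shifts toward the nearest points of the error set. Bucklew and Radeke [4] mixed the shifts over an entire sphere instead (see also [3]). At the right radius, this mixture is asymptotically efficient regardless of the shape of the set. The user is thus left with a search over one scalar, guided by the variance.

This raises a question that, to our knowledge, has not been studied. *Can the search be trapped?* Even a function of one variable may have bad local minima, and a user who knows nothing about the error set needs a guarantee that covers all sets.

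We show that the sphere gives this guarantee, and that a variance-to-mean inequality decides exactly which other mixtures of equal-length shifts give it. Our main result determines how much randomness it requires. A finite mixture whose directions span $\mathbb R^d$ needs an entropy of at least $d/2$ nats, and there is one for which $d/2+O(\log d)$ nats suffice. In particular, the guarantee fails for every such mixture with fewer than $e^{d/2}$ components.

Section II sets up the problem. Section III discusses earlier work and states the theorems. Section IV gives examples, and Section V discusses the scope of the results. The proofs are in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

Let $N$ be a standard Gaussian vector in $\mathbb R^d$, with density $p$. An *error set* is any Borel set $A$ with $\rho=P(N\in A)>0$. The model of [4], with covariance $K/n$, reduces to this one under $x\mapsto\sqrt nK^{-1/2}x$, and our parameter $r$ is then $nr$ in the notation used there.

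Let $U$ be a random unit vector, independent of $N$, and put $\Lambda(y)=\log Ee^{\langle U,y\rangle}$. The biased noise is
$$Y=N+\sqrt{2r}\,U,\qquad r\ge0 .$$
The weight function, which is $p$ divided by the density of $Y$, equals
$$w_r(x)=\exp\big(r-\Lambda(\sqrt{2r}\,x)\big).\tag{1}$$
The estimator $1_A(Y)w_r(Y)$ is unbiased and has variance $F_A(r)-\rho^2$, where
$$F_A(r)=\int_A w_r(x)p(x)\,dx .$$
Since $|\Lambda(y)|\le\|y\|$, the function $F_A$ is finite and continuous, and it tends to infinity with $r$.

A *trap* is a local minimizer $r_0$ of $F_A$ on $[0,\infty)$ that is not a global minimizer. Its *loss* is $F_A(r_0)/\min F_A$. The corresponding ratio of variances is at least as large. We call $U$ *trap-free* if no error set has a trap.

For any bounded random vector $V$, let $E_y$ and $\operatorname{Var}_y$ refer to the law of $V$ tilted by $e^{\langle V,y\rangle}$. Define
$$\Delta_V(y)=E_y\langle V,y\rangle-\operatorname{Var}_y\langle V,y\rangle .$$
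For a matrix $M$ and for independent $V,V'$, we have
$$\Delta_{MV}(y)=\Delta_V(M^Ty),\qquad \Delta_{(V,V')}(y,y')=\Delta_V(y)+\Delta_{V'}(y').\tag{2}$$
If $g(v)=\Lambda(\sqrt v\,x)$ and $y=\sqrt v\,x$ with $v>0$, differentiation gives
$$g'(v)=\frac{E_y\langle U,y\rangle}{2v},\qquad g''(v)=-\frac{\Delta_U(y)}{4v^2}.\tag{3}$$

When $U$ has finite support, $\pi_u$ denotes the probability of the direction $u$, and $H(U)=-\sum_u\pi_u\log\pi_u$. All logarithms are natural.

## III. TRAP-FREE MIXTURES

The importance sampling variance is known to be convex in a single Gaussian mean shift [8], and more generally in the natural parameter of an exponential family [14]. It is also convex in the weights of a mixture whose components are fixed [6]. These results do not cover a mixture whose components move, although fitted Gaussian mixtures are in current use [12]. In the related problem of fitting mixture means by maximum likelihood, bad local optima are known to occur [5], [7].

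*Theorem 1:* For a nonconstant random unit vector $U$, the following are equivalent.

(a) $U$ is trap-free.

(b) $\Delta_U(y)\ge0$ for every $y\in\mathbb R^d$.

(c) $\log F_A$ is convex in $r$ for every error set $A$.

By (3), condition (b) says that each log moment generating function of a projection of $U$ is concave in the square of its argument. This property is known for Newman's class of laws whose characteristic functions have only real zeros [13], [2, Sec. 4]. Theorem 1 shows that it is necessary, as well as sufficient, for the absence of traps.

The sphere is an instance. If $U$ is uniform and $\nu=d/2-1$, the classical product formula [17, Sec. 15.41] gives
$$\varphi(v):=Ee^{\sqrt v\,U_1}=\Gamma(d/2)\Big(\frac2{\sqrt v}\Big)^{\nu}I_\nu(\sqrt v)=\prod_{l\ge1}\Big(1+\frac v{j_{\nu,l}^2}\Big),\tag{4}$$
where the $j_{\nu,l}$ are the positive zeros of the Bessel function of order $\nu$. Hence $\varphi$ is increasing and strictly log-concave. Since $w_r(x)=e^r/\varphi(2r\|x\|^2)$, we obtain the following.

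*Corollary 1:* For the family of [4] and every error set, $F_A$ is strictly log-convex in $r$. It has exactly one local minimizer.

Our main theorem concerns finite mixtures.

*Theorem 2:* Let $d\ge2$.

(a) Suppose that $U$ has finite support spanning $\mathbb R^d$ and that $H(U)<d/2$. For every $\lambda$ with $1<\lambda<e^{d/2-H(U)}$, there is a ball $A$ for which $r=0$ is a trap with loss greater than $\lambda$.

(b) There is a trap-free $U$, with finite support spanning $\mathbb R^d$, such that $H(U)\le d/2+C\log d$. Here $C$ is an absolute constant.

Part (a) is a relative of the textbook fact that an isotropic subgaussian law has exponentially many atoms [16]. For part (b), we thin a nearly Gaussian lattice distribution at random. The retention probabilities follow the sensitivity sampling idea of Langberg and Schulman [10]. The construction was suggested by lattice Gaussian coding [11], where half a nat per dimension also appears.

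High entropy alone is not enough. The directions must also crowd together.

*Corollary 2:* Let $U$ be trap-free with finite support. Every direction $u$ with $\pi_u<1/2$ has a neighbor $u'\ne u$ in the support with
$$1-\langle u,u'\rangle\le\frac{2}{\sqrt{\log(1/(2\pi_u))}}.$$
In particular, directions that are pairwise at least $60^\circ$ apart and span $\mathbb R^d$, $d\ge34$, are not trap-free for any positive weights.

The $60^\circ$ condition holds for the directions from a signal point to its neighbors at the minimum distance of the constellation.

Finally, the sphere can be deformed without losing convexity. Let $\sigma$ be the uniform law on the unit sphere. For a positive semidefinite matrix $S$, let $U_S$ have the Bingham law [1]
$$e^{u^TSu/2}\,\sigma(du)/Z(S),$$
where $Z(S)$ is the normalizing constant. Sampling methods are given in [9]. Take $Y=N+S^{1/2}U_S$, and write $F_A(S)$ for the second moment of the estimator. The choice $S=2r\cdot\mathrm{id}$ recovers the family of [4].

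*Theorem 3:* The weight function of this family is $Z(S)/\varphi(x^TSx)$.

(a) For every error set, $\log F_A(S)$ is strictly convex on the positive semidefinite cone and has a unique minimizer.

(b) Suppose that $\|\Pi x\|\ge t$ on $A$, where $\Pi$ is an orthogonal projection of rank $k\ge1$ and $t\ge\sqrt k$. Then, for every $d$,
$$\min_S F_A(S)\le\rho\,(et^2/k)^{k/2}e^{-t^2/2}.$$

*Remark 1:* The bound in (b) is the one given by scaling the noise variance in the range of $\Pi$. A single convex program therefore meets this bound and also does at least as well as every sphere. The program does not use $\Pi$, $k$ or $t$.

*Remark 2:* In the convex cases above, the weight is log-convex at each point $x$. The sample second moment obtained by reweighting one fixed pilot run is therefore log-convex too, provided the run contains an error.

## IV. EXAMPLES

*Example 1 (Coordinate Shifts):* Let $U$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. This law is trap-free if and only if $d\le3$.

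For $d\ge4$, the fourth cumulant of $U_1$ is $1/d-3/d^2>0$, so $\Delta_U(se_1)<0$ for small $s\neq0$. When $d=64$, Theorem 2 gives a trap with loss above $6\times10^{11}$.

For $d\le3$, fix $x\ne0$ and put $z_i=x_i^2$ and $P_l=\sum_iz_i^l$, with $P_0=d$. We must show that
$$f(v)=\sum_i\cosh(\sqrt v\,x_i)=\sum_{l\ge0}a_l\frac{v^l}{l!},\qquad a_l=\frac{l!\,P_l}{(2l)!},$$
is log-concave. The ratio $f'/f$ is the average of $a_{l+1}/a_l$ under weights proportional to $a_lv^l/l!$, and these weights increase stochastically with $v$. It suffices that $a_{l+1}/a_l$ be nonincreasing, that is,
$$P_{l-1}P_{l+1}/P_l^2\le1+2/(2l-1).$$
For $l=1$, the left side is at most $d\le3$. For $l\ge2$, scale so that $\max z_i=1$. Then $P_l\ge1$, and
$$P_{l-1}P_{l+1}-P_l^2=\sum_{i<j}(z_iz_j)^{l-1}(z_i-z_j)^2\le3\max_{0\le\tau\le1}\tau^{l-1}(1-\tau)^2\le\frac4{(l+1)^2}\le\frac2{2l-1}.$$

By (2), independent copies can be concatenated and rescaled. When $3$ divides $d$, this gives a trap-free mixture with $6^{d/3}$ equally likely components.

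*Example 2 (A Trap for a Threshold Detector):* Traps also occur for half-spaces. Let $d=2$, $A=\{x_2\ge t\}$ and $\beta=e^{-2t}$. Let $U$ be symmetric, with mass $1-\beta$ on $\pm e_1$ and mass $\beta$ on $\pm e_2$. With $s=\sqrt{2r}$,
$$\frac{F_A}{\rho}=E\left[\frac{e^{s^2/2}}{(1-\beta)\cosh sN_1+\beta\cosh sN_2}\;\middle|\;N\in A\right].$$
For $s\le1$, we have $\beta E[\cosh sN_2\mid N\in A]=O(e^{-t})$. Jensen's inequality then gives
$$F_A/\rho\ge(1-O(e^{-t}))\,e^{s^2/2}E\operatorname{sech}(sN_1).$$
The factor $e^{s^2/2}E\operatorname{sech}(sN_1)$ is at least $1$, and exceeds $1$ at $s=1$. Since $F_A(0)=\rho$, for large $t$ there is a local minimum with $s<1$ and value $(1-o(1))\rho$. At $s=t$, however, $F_A\le2\rho e^{2t-t^2/2}$. The loss is $\rho^{-1+o(1)}$, which is essentially the whole gain from importance sampling.

*Example 3 (Linear Equalizer):* In [4, Example 2], the error set is a half-space and $d$ is the filter length. Rotate it to $A=\{x_1\ge t\}$, and assume $t\ge1$.

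The density of a spherical mixture at $x$ is the average of a shifted Gaussian density over the sphere of radius $\|x\|$. It is therefore at most $C_d\|x\|^{1-d}$, for every $r$. So the box $[t,t+1/t]\times[-1,1]^{d-1}$ has biased probability $O(t^{-d})$, while its true probability is at least $c_d\rho$. The Cauchy–Schwarz inequality gives the first bound below. The second follows from Theorem 3 with $k=1$ and the tail bound $\rho\ge te^{-t^2/2}/(\sqrt{2\pi}(1+t^2))$:
$$\min_r\frac{F_A(r)}{\rho^2}\ge c_d'\,t^d,\qquad \min_S\frac{F_A(S)}{\rho^2}\le\sqrt{2\pi e}\,(1+t^2).$$
Tuning the shape thus gives a bound that does not depend on the filter length.

## V. DISCUSSION

Efficiency exponents cannot detect traps. For a fixed finite mixture, replacing $\Lambda(y)$ in (1) by $\max_u\langle u,y\rangle$ gives a function that is log-convex in $\sqrt{2r}$. It differs from $F_A$ by a factor of at most $1/\min_u\pi_u$, which disappears on the large deviation scale. Our negative results accordingly concern local search, on an error set chosen for the given mixture. Our positive results concern the shape of the objective, and do not bound the size of the pilot run needed to estimate it.

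Two extremal problems remain open. The first is the least *number* of components of a spanning trap-free mixture. For $d$ divisible by $3$, we have placed it between $e^{d/2}\approx1.649^d$ and $6^{d/3}\approx1.817^d$. The second is the least entropy when $U$ must be isotropic. The mixture built for Theorem 2(b) is far from isotropic, since its directions cluster around two antipodal points.

## APPENDIX

### Proof of Theorem 1

If (b) holds, then (1) and (3) show that $\log w_r(x)$ is convex in $r$ for each $x$. Hölder's inequality gives (c), and (c) implies (a).

Suppose that (b) fails. For a vector $x$ and a number $\kappa>0$, put $g(v)=\Lambda(\sqrt v\,x)$ and $h_\kappa(v)=\kappa v-g(v)$. We first find $x$, $\kappa$ and $0\le v_1<v_2<v_3$ such that
$$h_\kappa(v_2)>\max\{h_\kappa(v_1),h_\kappa(v_3)\}.\tag{5}$$

If $EU=0$, choose $x$ with $\Delta_U(x)<0$. Then $\langle U,x\rangle$ is nonconstant with mean zero, so $\kappa=g'(1)$ is positive. By (3), $h_\kappa$ has a strict local maximum at $v_2=1$, and (5) follows.

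If $EU\ne0$, let $e=EU/\|EU\|$. Choose $u\ne e$ in the support of $U$, and put $x=u-e$. Then
$$\langle EU,x\rangle<0<\langle u,x\rangle.\tag{6}$$
Thus $g$ is negative for small $v>0$ and tends to infinity. Take $v_1=0$, and take $v_2<v_3$ with $g(v_2)<0<g(v_3)$. Then (5) holds for small $\kappa$.

Let $m_-$ and $m_+$ be the minima of $h_\kappa$ on $[0,v_2]$ and on $[v_2,\infty)$. By (5), neither is attained at $v_2$. Suppose that they are equal, and that $m_-$ is attained at $v_-<v_2$. Increasing $\kappa$ by a small $\epsilon$ preserves (5), raises $m_-$ by at most $\epsilon v_-$, and raises $m_+$ by at least $\epsilon v_2$. We may therefore assume $m_-\ne m_+$.

At $x_0=x/\sqrt{2\kappa}$, we have $\log w_r(x_0)=h_\kappa(r/\kappa)$. Let $A$ be a ball shrinking to $x_0$. Then $F_A(r)/\rho\to w_r(x_0)$ uniformly on bounded intervals. Also, $F_A(r)/\rho\to\infty$ as $r\to\infty$, uniformly over these balls. For a small ball, the minima of $F_A$ on the two sides of $\kappa v_2$ are thus different, and both are below $F_A(\kappa v_2)$. The larger one is attained at a trap. ∎

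The case $EU\ne0$ did not use the failure of (b). It shows that every nonconstant trap-free $U$ has mean zero.

### Proof of Theorem 2(a)

Write $s=\sqrt{2r}$, and recall that $F_A(0)=\rho$. Keeping one term of the mixture in (1) gives
$$w_r(x)\le\pi_u^{-1}e^{-\langle u,x\rangle^2/2}\quad\text{at } s=\langle u,x\rangle>0.\tag{7}$$

Suppose first that $EU\ne0$. Since $U$ spans $\mathbb R^d$, it is nonconstant, and we can take $u$ and $x$ as in (6). Multiply $x$ by a positive number so large that the right side of (7) is below $1/\lambda$. Uniformly for $x'$ in a small ball $A$ about $x$,
$$\log w_r(x')=-s\langle EU,x'\rangle+O(s^2),$$
which is positive for small $s>0$. So $r=0$ is a local minimizer. By (7), its loss exceeds $\lambda$ if the ball is small enough.

Now let $EU=0$. The matrix $\Sigma=EUU^T$ is invertible. Put $D_u=u^T\Sigma^{-1}u$. Since $\sum_u\pi_uD_u=d$, some direction $u$ satisfies
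$$\log\pi_u+D_u/2\ge d/2-H(U).$$
Choose $a\in(0,1)$ with $\pi_ue^{a^2D_u/2}>\lambda$, and let $x=a\Sigma^{-1}u/\sqrt{D_u}$. Then $x^T\Sigma x=a^2$ and $\langle u,x\rangle=a\sqrt{D_u}$. Uniformly on a small ball about $x$,
$$\log w_r(x')=\tfrac12s^2\big(1-x'^T\Sigma x'\big)+O(s^3),$$
which is again positive for small $s>0$. We conclude from (7) as before. ∎

### Proof of Theorem 2(b)

Throughout, $c_i$ and $C_i$ are positive absolute constants. We need two facts about $\Delta$.

*Lemma 1:* (i) If $V$ is bounded and symmetric, then
$$\Delta_V(y)=-\frac12\int_0^1(1-\tau^2)\,\kappa_4(\tau,y)\,d\tau,$$
where $\kappa_4(\tau,y)$ is the fourth cumulant of $\langle V,y\rangle$ under the tilt $\tau y$.

(ii) If $V$ has finite support and every atom has mass at least $e^{-b}$, then
$$\Delta_V(y)\ge\max_v\langle v,y\rangle-(b+2)^2,$$
where the maximum is over the support.

*Proof:* (i) The function $\ell(\tau)=\log Ee^{\tau\langle V,y\rangle}$ is even, so $\ell'(0)=\ell'''(0)=0$. Therefore
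$$\Delta_V(y)=\ell'(1)-\ell''(1)=-\int_0^1\tau\ell'''(\tau)\,d\tau=-\frac12\int_0^1(1-\tau^2)\ell''''(\tau)\,d\tau .$$

(ii) Let $G=\max_v\langle v,y\rangle-\langle V,y\rangle\ge0$. Under the tilt $y$, the event $\{G\ge a\}$ has probability at most $e^{b-a}$. Hence $E_yG\le b+1$ and $E_yG^2\le(b+1)^2+1$. The sum of these bounds is at most $(b+2)^2$. ∎

*Step 1: A nearly Gaussian law.* Put $m=d-1$. Let $W$ be the sum of $m$ independent uniform vectors in $\{-1,1\}^m$, and let $\mu$ be its mass function. Its log moment generating function is $\Lambda_0(y)=m\sum_i\log\cosh y_i$, so
$$\Delta_W(y)=m\sum_i\psi(y_i),\qquad \psi(a)=\frac{a(\sinh a\cosh a-a)}{\cosh^2a}.$$
The function $\psi$ is positive away from zero, behaves like $2a^4/3$ near zero, and tends to infinity with $|a|$. Thus $\psi(a)\ge c_1\min(|a|,1)^4$. With $B=(m^2+4)^2$, this gives
$$\Delta_W(y)\ge c_1B^{-4}\|y\|_\infty^4\quad\text{for }\|y\|_\infty\le B.\tag{8}$$

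On the support of $W$, the rate function is
$$J(z)=\sup_y\{\langle z,y\rangle-\Lambda_0(y)\}=m\sum_i\sum_{l\ge1}\frac{(z_i/m)^{2l}}{2l(2l-1)} .$$
It lies between $0$ and $m^2\log2$. The inner sum is at most $(z_i/m)^2/2+(z_i/m)^4$. Since $EW_i^2=m$ and $EW_i^4\le3m^2$,
$$EJ(W)\le m/2+3.\tag{9}$$

*Step 2: Thinning.* Let $L\ge1$ and $0<\eta\le1/2$ be parameters. Retain each pair $\{z,-z\}$ in the support of $W$ independently, with probability
$$\theta(z)=\min\{1,L\mu(z)e^{J(z)}\}.$$
The origin, if present, counts as a pair by itself. Give a retained point the mass
$$\tilde\mu(z)=\mu(z)/\theta(z)=\max\{\mu(z),e^{-J(z)}/L\},\tag{10}$$
and give the other points mass zero.

Fix $y$ and a function $f$ with $|f|\le1$, and consider
$$X(y,f)=\sum_z\big(\tilde\mu(z)-\mu(z)\big)e^{\langle z,y\rangle-\Lambda_0(y)}f(z).$$
This is a sum over pairs of independent terms with mean zero. Only pairs with $\theta<1$ contribute. For these, the definition of $J$ gives
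$$\frac{\mu(z)}{\theta(z)}\,e^{\langle z,y\rangle-\Lambda_0(y)}\le\frac1L .$$
Hence each term is bounded by $2/L$. Its variance is at most $2/L$ times the probability of the pair under the tilted law of $W$, so the variances sum to at most $2/L$. Bernstein's inequality yields
$$P(|X(y,f)|>\eta)\le2e^{-L\eta^2/6}.$$

Let $f$ range over $J/m^2$ and the monomials in $z/m$ of degree at most four, including the constant $1$. Let $y$ range over the points of $(\eta/m^2)\mathbb Z^m$ in the cube $\|y\|_\infty\le B$. There are at most
$$Q=2(m+1)^4(3Bm^2/\eta)^m$$
combinations. With $L=6\eta^{-2}\log(4Q)$, the union bound shows that some outcome has $|X(y,f)|\le\eta$ for all of them.

Fix such an outcome. Taking $y=0$ and $f=1$ shows that the total mass of $\tilde\mu$ is within $\eta$ of $1$. Let $V$ have the law proportional to $\tilde\mu$. It is symmetric.

*Step 3: Positivity of $\Delta_V$.* At a grid point $y$, normalizing gives $|E_yf(V)-E_yf(W)|\le4\eta$. Moving from any point of the cube to a nearest grid point changes each $\langle z,y\rangle$ by at most $\eta$. It therefore changes each tilted probability by a factor between $e^{-2\eta}$ and $e^{2\eta}$. So for all our functions $f$,
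$$|E_yf(V)-E_yf(W)|\le C_1\eta\quad\text{for }\|y\|_\infty\le B.\tag{11}$$

For $y\ne0$, the quantity $\langle z,y\rangle/(m\|y\|_1)$ is bounded by $1$. Each of its first four powers is a combination of our monomials, with coefficients whose absolute values sum to $1$. The fourth cumulant is a fixed polynomial in the first four moments. Applying (11) at $\tau y$ and using Lemma 1(i), we find that on the cube
$$|\Delta_V(y)-\Delta_W(y)|\le C_2\eta\,(m\|y\|_1)^4\le C_2\eta\,m^8\|y\|_\infty^4 .$$
Choose $\eta=c_2m^{-8}B^{-4}$ with $c_2$ small. By (8),
$$\Delta_V(y)\ge\tfrac12c_1B^{-4}\|y\|_\infty^4\quad\text{for }\|y\|_\infty\le B.\tag{12}$$

The vertices $(\pm m,\dots,\pm m)$ satisfy $\mu e^J=1$, so all of them are retained. Every atom of $V$ has mass at least $2^{-m^2-1}$. Lemma 1(ii), with $b=m^2+1$, gives
$$\Delta_V(y)\ge m\|y\|_1-(m^2+3)^2\ge1\quad\text{for }\|y\|_\infty\ge B.\tag{13}$$

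*Step 4: Entropy.* By (10), each atom $z$ of $V$ has mass at least $e^{-J(z)}/(2L)$. Using (9), and (11) at $y=0$, we get
$$H(V)\le\log(2L)+EJ(V)\le\log(2L)+m/2+3+C_1\eta m^2 .$$
Here $L$ is bounded by a polynomial in $m$, and $\eta m^2$ is bounded. Thus $H(V)\le m/2+C_3\log d$.

*Step 5: Passing to the unit sphere.* Let $\xi$ be an independent uniform sign. For $\epsilon\ge0$ so small that $\epsilon^2\|V\|^2\le3/4$ always holds, define the symmetric vector
$$V_\epsilon=\big(V,\ \xi\sqrt{1-\epsilon^2\|V\|^2}\big)\in\mathbb R^d .$$
The masses of its atoms do not depend on $\epsilon$, and over its support $\max_v\langle v,y\rangle\ge\|y\|_1/2$. By Lemma 1(ii), $\Delta_{V_\epsilon}\ge0$ outside a centered cube $\mathcal C$ that does not depend on $\epsilon$.

By (2), $\Delta_{V_0}(y)=\Delta_V(y_1,\dots,y_m)+\psi(y_d)$. So (12) and (13) give $\Delta_{V_0}(y)\ge\delta\|y\|^4$ on $\mathcal C$, for some $\delta>0$. As $\epsilon\to0$, the tilted fourth cumulant tensor of $V_\epsilon$ converges to that of $V_0$, uniformly over tilts in $\mathcal C$. Lemma 1(i) then shows that, for a sufficiently small $\epsilon>0$,
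$$|\Delta_{V_\epsilon}(y)-\Delta_{V_0}(y)|\le\delta\|y\|^4\quad\text{on }\mathcal C .$$
For this $\epsilon$, we have $\Delta_{V_\epsilon}\ge0$ everywhere.

Finally, let
$$U=\big(\epsilon V,\ \xi\sqrt{1-\epsilon^2\|V\|^2}\big).$$
This is a unit vector and a linear image of $V_\epsilon$. It is trap-free by (2) and Theorem 1. Its support spans $\mathbb R^d$, because every vertex occurs with both signs of $\xi$. Its entropy is $H(V)+\log2\le d/2+C\log d$. ∎

### Proof of Corollary 2

Let $\gamma=1-\max_{u'\ne u}\langle u,u'\rangle$. Under the tilt $su$, the mass of $u$ is $\pi_ue^{s-\Lambda(su)}$, which moves continuously from $\pi_u$ toward $1$ as $s$ grows. Choose $s$ so that it equals $1/2$. Since $EU=0$, we have $\Lambda\ge0$, and hence $s\ge\log(1/(2\pi_u))$.

Under this tilt, $\langle U,su\rangle$ has mean at most $s$ and variance at least $s^2\gamma^2/4$. Theorem 1 gives $\gamma^2\le4/s$, which is the first claim.

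If $U$ also spans $\mathbb R^d$, then $H(U)\ge d/2$ by Theorem 2(a), so some $\pi_u$ is at most $e^{-d/2}$. For $d\ge34$, this gives $s>16$ and $\gamma<1/2$. Two directions are then less than $60^\circ$ apart. ∎

### Proof of Theorem 3

A shift by $S^{1/2}u$ multiplies $p(x)$ by $\exp(\langle u,S^{1/2}x\rangle-u^TSu/2)$. The Bingham factor cancels the quadratic term. Integrating over $u$ shows that $Y$ has density $p(x)\varphi(x^TSx)/Z(S)$. Therefore
$$\log F_A(S)=\log Z(S)+\log\int_A\frac{p(x)}{\varphi(x^TSx)}\,dx .$$

(a) Both terms are convex, by Hölder's inequality and (4). Consider a segment with direction $D\ne0$. If $D$ is not a multiple of the identity, then $u^TDu$ is not constant on the sphere, and the first term is strictly convex. Otherwise $x^TDx\ne0$ for all $x\ne0$, and the second term is strictly convex.

For existence, let $\|S\|$ be the largest eigenvalue of $S$. We have $Z(S)\ge\sigma\{u_1^2\ge1/2\}\,e^{\|S\|/4}$ and $\varphi(x^TSx)\le\exp(\|S\|^{1/2}\|x\|)$. Hence $F_A(S)\to\infty$ with $\|S\|$. Since $F_A$ is continuous, it attains its minimum.

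(b) Take $S=a\Pi$ with $a\ge0$. On the range of $\Pi$, the vector $\Pi Y$ has density $f(\|y\|^2)$, where
$$f(v)=(2\pi)^{-k/2}e^{-v/2}\varphi(av)/Z(a\Pi).$$
By (4), $f$ is log-concave.

The second moment $E\|\Pi Y\|^2=k+aE\|\Pi U_S\|^2$ is continuous in $a$ and equals $k$ at $a=0$. It is at least $k+ak/d$, because the Bingham factor is increasing in $\|\Pi u\|^2$. We can therefore choose $a$ so that it equals $t^2$.

Jensen's inequality and the Gaussian upper bound on differential entropy now give
$$\log f(t^2)\ge E\log f(\|\Pi Y\|^2)\ge-\frac k2\log\frac{2\pi et^2}{k}.$$
Since $\varphi$ is increasing, the weight on $A$ is at most
$$\frac{Z(a\Pi)}{\varphi(at^2)}=\frac{(2\pi)^{-k/2}e^{-t^2/2}}{f(t^2)}\le\Big(\frac{et^2}{k}\Big)^{k/2}e^{-t^2/2}.$$
Integrating against $p$ over $A$ completes the proof. ∎
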